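# Irrelevant Stochastic Trends Can Make a Spurious Regression Consistent and Nearly Minimax

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression in levels whose error contains a stochastic trend is inconsistent when the number of regressors is fixed. We show that many irrelevant integrated regressors can remove this inconsistency, coefficient by coefficient. Consider a sparse Gaussian system with serial correlation, endogeneity, $n$ observations and $p\ge n^{2/3}$ regressors whose long-run precision matrix has bounded absolute row sums. Let $\sigma\in[0,1]$ be the unknown scale of the trend in the error. With a penalty of order $n\ln p$, the ordinary lasso estimates every long-run coefficient at the rate $\sigma^{2/3}n^{-1/3}+n^{-1}$, up to powers of $\ln p$ and of the sparsity. No estimator improves on this rate for any $\sigma$. With sufficiently many distinct trends and a suitable penalty, consistency for identified combinations of coefficients extends to cointegrated regressors and to shocks that admit a Gaussian coupling. For least squares in a well-conditioned Gaussian spurious regression with $p\to\infty$ and $p^{3/2}\ln n=o(n)$, the usual $t$-ratio times $\sqrt{p/n}$ is asymptotically standard normal. Finally, in the sparse Gaussian system and under a growth condition, the BIC applied to capped lasso residuals detects cointegration even when $p$ exceeds $n$.

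*Keywords:* Spurious regression, Cointegration, High dimensional data, Lasso, Minimax estimation.

JEL: C22, C32, C55.

## 1. Introduction

Since Granger and Newbold (1974) and Phillips (1986), the coefficients of a regression between integrated series have been trusted only when its error is stationary. If the error has a unit root, least squares converges to a random limit. High-dimensional work on integrated regressors has kept to this division. The estimation theories of Smeekes and Wijler (2021), Wijler (2022), Mei and Shi (2024) and Chen, Liao, Mei and Shi (2026) all assume a stationary error.

A researcher who searches a large pool of series for an equilibrium relation cannot assume this, since it is the hypothesis under examination. Gonzalo and Pitarakis (2025), henceforth GP, study that problem. They fit an adaptive lasso and then classify its residuals as I(0) or I(1) by an information criterion. With $p$ fixed, they prove that in a spurious regression the first stage retains every regressor and shares the random limit of least squares. They limit this over-selection by capping the number of coefficients, and they leave the case of growing $p$ open.

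This paper shows that when $p$ grows, over-selection repairs the regression. The irrelevant regressors absorb the lowest frequencies of the error. Each individual coefficient is then determined by a growing number of frequencies, and its error averages out.

Our main result, Proposition 1, says that the repair is nearly optimal. It concerns sparse Gaussian systems with at least $n^{2/3}$ regressors and a bounded long-run precision matrix. Let $\sigma$ measure the stochastic trend in the error, so that $\sigma=0$ is cointegration and a fixed $\sigma>0$ is a spurious regression. One lasso, with a penalty of the order used for cointegrating regressions, attains the minimax rate
$$\sigma^{2/3}n^{-1/3}+n^{-1}$$
for all $\sigma$ at once, up to powers of $\ln p$ and of the sparsity. It needs no differencing, pretest or bandwidth. In particular, it is consistent in situations where least squares on the true regressors alone is not.

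Three further results develop this finding. Proposition 2 gives slower rates for slowly growing $p$, cointegrated regressors and non-Gaussian shocks, provided the pool contains enough distinct trends. Proposition 3 is a many-regressor counterpart of Phillips (1986): for well-conditioned regressors and $p$ growing somewhat more slowly than $n^{2/3}$, Gaussian spurious least squares is $\sqrt p$-consistent and asymptotically normal. Proposition 4 shows that, in the setting of Proposition 1 and with a slowly growing cap, the second stage of GP remains consistent with no adjustment for $p$.

Long-run coefficients can be estimated without cointegration by other means. Kernel estimators applied to differences do so once a bandwidth is chosen (Andrews (1991)), and Müller and Watson (2018) develop inference from low-frequency averages. The closest precedent is the consistency of spurious *panel* regression (Kao (1999), Phillips and Moon (1999)), which averages many independent error paths. Here there is one equation and one error path. Phillips (1998) shows that many unrelated trends can represent a stochastic trend, and Phillips (2014) uses irrelevant trends as instruments in cointegrated systems. With independent observations, superfluous random regressors are known to absorb noise and to regularise (Wojtaszczyk (2010), Kobak, Lomond and Sanchez (2020)). To our knowledge, the consistency and near optimality of a single spurious regression in levels have not been established before.

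Section 2 sets out the model and Section 3 states the results. Section 4 discusses their use and Section 5 concludes. All proofs are in the appendix.

## 2. Theoretical Framework

We observe $(y_t,x_t')$ for $t=1,\dots,n$, with $x_t\in\mathbb R^p$ and $p\ge3$. The model is
$$y_t=\beta_0+x_t'\beta+z_t,\qquad x_t=\Lambda\xi_{x,t}+\tilde x_t,\qquad z_t=\sigma\xi_{0,t}+w_t+\tilde z_t. \tag{1}$$
The vector $\xi_t=(\xi_{0,t},\xi_{x,t}')'\in\mathbb R^{1+N}$, with $N\le p$, contains the stochastic trends. Their increments are $\eta_t=\Delta\xi_t$ and their initial values are unrestricted. The process $w_t$ is stationary. The remainders $\tilde x_t$ and $\tilde z_t$ are zero in the main result.

Write $\Omega=\Lambda\Lambda'$ for the long-run covariance matrix of the regressors. Spectral densities are normalised so that standard white noise has density one. Fix $c_0\in(0,1/2]$. Every other feature of the model may change with $n$.

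**Assumption A.**

(i) The process $(\eta_t',w_t)$ is centred, stationary and Gaussian. The spectral density of $w_t$ is at most $1/c_0$. That of $\eta_t$ satisfies, for $|\omega|\le\pi$,
$$c_0I\preceq f(\omega)\preceq I/c_0,\qquad \|f(\omega)-I\|\le|\omega|/c_0 .$$

(ii) $0\le\sigma\le1$, and $c_0\le\Omega_{jj}\le1$ for every $j$.

(iii) For a deterministic $\delta_n\ge0$, with probability tending to one, $\sum_t\tilde z_t^2\le n^2\delta_n^2$ and $\max_j\sum_t\tilde x_{jt}^2\le n^2\delta_n^2$. We write $\delta_n=0$ when the remainders vanish identically.

The upper bounds in (ii) fix the units. The error $w_t$ may be correlated with $\eta_t$ at all leads and lags. Since $f(0)=I$, the trend in $z_t$ has no long-run correlation with the regressors. Thus $\beta$ is the *long-run regression coefficient*, in the sense of Phillips and Moon (1999). It is a cointegrating vector when $\sigma=0$. Small positive values of $\sigma$ give near cointegration, as in Jansson and Haldrup (2002).

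The Gaussian version of the GP model satisfies Assumption A with $\delta_n=0$ under two conditions. The spectral density of its shocks must be bounded above and below, and its moving average coefficients must have $\sum_i i\|C_i\|$ bounded. In their spurious case, our $\beta$ is their coefficient plus the long-run projection of the error shocks on the regressor shocks.

The remainders accommodate other linear processes for $(\Delta z_t,\Delta x_t')$, including those with singular $\Omega$. Suppose the underlying shocks have i.i.d. entries with a finite exponential moment, and $\sum_i (1+i)\|C_i\|$ is bounded in the row-sum norm. The Beveridge–Nelson decomposition and the coupling of Komlós, Major and Tusnády (1975) then give $\delta_n=O(n^{-1/2}\ln(np))$. Mei and Shi (2024) use the coupling in the same way.

The main result uses a further assumption.

**Assumption B.** $\delta_n=0$ and $p\ge n^{2/3}$. The matrix $\Omega$ is invertible, and the absolute row sums of $\Omega^{-1}$ are at most $1/c_0$. The vector $\beta$ has at most $s$ nonzero entries, where $s\ge1$.

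The sizes of the nonzero coefficients are unrestricted. Sparsity is required whether or not there is cointegration.

## 3. Estimation and Testing

The first stage is the lasso in levels, with an unpenalised intercept and unstandardised regressors:
$$(\hat\beta_0,\hat\beta)\in\arg\min_{b_0,b}\ \sum_{t=1}^n(y_t-b_0-x_t'b)^2+\lambda\|b\|_1 . \tag{2}$$
Our results apply to every minimiser. The choice $\lambda=0$ gives least squares.

For a cap $\bar s$, let $\hat\beta^{cap}$ keep the $\bar s$ entries of $\hat\beta$ that are largest in absolute value and set the others to zero. The retained entries are not re-estimated. The residuals are
$$\hat z_t=y_t-\bar y-(x_t-\bar x)'\hat\beta^{cap}.$$

The second stage is that of GP. For a fixed lag order $m$, fit
$$\Delta\hat z_t=\mu+\phi\hat z_{t-1}+\sum_{i=1}^m\phi_i\Delta\hat z_{t-i}+\text{error}$$
with and without the restriction $\phi=0$. Call the residual variances $\bar\sigma_0^2$ and $\bar\sigma_1^2$, respectively. The information criterion declares cointegration when
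$$LR_n(\hat z):=n\ln(\bar\sigma_0^2/\bar\sigma_1^2)>c_n . \tag{3}$$
The BIC has $c_n=\ln n$.

### 3.1 Theoretical Properties

#### 3.1.1 The levels regression with and without cointegration (Stage 1)

**Proposition 1.**

*(a) Let Assumptions A and B hold, with $s^{3/2}(\ln p)^6=o(n)$ and $c_0\le\lambda/(n\ln p)\le1/c_0$. There is a constant $C$, depending only on $c_0$, such that for all large $n$, with probability at least $1-C/p$,*
$$\|\hat\beta-\beta\|_\infty\le C\left\{\frac{\sigma^{2/3}(\ln p)^2}{n^{1/3}}+\frac{s^{3/2}(\ln p)^6}{n}\right\}. \tag{4}$$

*(b) Fix $n$, $p$, $\sigma\in[0,1]$ and any estimator $\check\beta$. There is a model satisfying Assumption A, with $\delta_n=0$, $\Omega=I$ and $\beta_2=\dots=\beta_p=0$, under which*
$$P\left(|\check\beta_1-\beta_1|\ge\tfrac16\big(\sigma^{2/3}n^{-1/3}+n^{-1}\big)\right)\ge\tfrac14 .$$

When $s$ is bounded and $p$ is polynomial in $n$, the two bounds differ only by logarithms. The lower bound applies even to estimators that know $\sigma$, $\Omega$ and the identity of the relevant regressor. By contrast, for fixed $\sigma>0$, least squares on a fixed set of relevant regressors does not converge to $\beta$ at all.

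The bound also gives variable selection without cointegration. Suppose the nonzero coefficients exceed twice the right side of (4) in absolute value. Then, on the same event, every relevant regressor has a larger absolute estimate than every irrelevant one.

**Remark 1.** The rate has a simple interpretation. The irrelevant regressors can fit roughly the lowest $\kappa=(\sigma n^2/\lambda)^{2/3}$ frequencies of the error before the penalty stops them. Each coefficient then behaves like a narrow-band estimate, with sampling error $\sigma/\sqrt\kappa$ and endogeneity bias $\kappa/n$. These are equal when $\lambda=n$, whatever the value of $\sigma$. The lasso therefore chooses a nearly optimal bandwidth by itself.

The next result separates consistency from the particular assumptions and penalty above. Any stationary part of the error is now counted in $\tilde z_t$.

**Proposition 2.** *Let Assumption A hold with $\sigma\ge c_0$ and $w_t=0$. For $\lambda\ge0$ put $\kappa=\min\{p,(n^2/\lambda)^{2/3}\}$. Suppose that $\Omega_{JJ}\succeq c_0I$ for some set $J$ of $\lceil\kappa\rceil$ regressors, that $\lambda\kappa\|\beta\|_1\ln p=o(n^2)$, and that*
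$$\varepsilon_n:=\frac{(\ln p)^{3/2}}{\sqrt\kappa}+\frac{\kappa\ln p\,\ln(np)}{n}+(\delta_n\kappa)^{1/2}(\ln p)^{1/4}\to0 .$$
*Then $\|\Omega(\hat\beta-\beta)\|_\infty=O_p(\varepsilon_n)$.*

**Remark 2.** Here $\Omega$ may be singular, and cointegration may involve both relevant and irrelevant regressors. In that case only $\Omega\beta$ is identified. Two examples with bounded $\|\beta\|_1$ show the range of the result.

- If $\delta_n=0$ and $\Omega\succeq c_0I$, it covers every $\lambda=o(n)$ when $p(\ln n)^2=o(n)$ and $p\to\infty$, however slowly.
- If $\delta_n=O(n^{-1/2}\ln n)$ and $p$ is polynomial in $n$, it covers $\lambda=n^{3/2}$. Only $\lceil n^{1/3}\rceil$ of the regressors then need a well-conditioned long-run covariance matrix.

For least squares we can find the limiting distribution. Let $X$ be the demeaned regressor matrix, and let $\hat\sigma^2$ be the residual sum of squares divided by $n-p-1$.

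**Proposition 3.** *Let Assumption A hold with $\sigma\ge c_0$ and $\Omega\succeq c_0I$. Let $\lambda=0$, $p\to\infty$ and $p^{3/2}(n^{-1}\ln n+\delta_n)\to0$. For any deterministic nonzero $v=v_n\in\mathbb R^p$,*
$$\frac{\sqrt p\;v'(\hat\beta-\beta)}{\sigma\sqrt{v'\Omega^{-1}v}}\Rightarrow N(0,1),\qquad \sqrt{\frac pn}\;\frac{v'(\hat\beta-\beta)}{\hat\sigma\sqrt{v'(X'X)^{-1}v}}\Rightarrow N(0,1).$$
*Moreover, $\|\Omega^{1/2}(\hat\beta-\beta)\|/\sigma\to1$ in probability.*

**Remark 3.** A spurious regression on $p$ trends thus has an effective sample size of $p$. Rescaling the textbook $t$-ratio gives valid inference without estimating a long-run variance. The last statement reconciles this with the classical theory. The total error of least squares does not vanish, but it is spread over $p$ directions.

#### 3.1.2 Detection of cointegration from capped residuals (Stage 2)

Let $LR_n(z)$ be the infeasible statistic computed from the true errors.

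**Proposition 4.** *Let the conditions of Proposition 1(a) hold, with $\bar s\ge s$ and $\bar s^{\,5}(\ln p)^{13}=o(n)$. Suppose that $\sigma$ and the law of the process $(\eta_{0,t},w_t)$ do not depend on $n$.*

*(i) If $\sigma>0$, then $LR_n(\hat z)-LR_n(z)\to0$ in probability and $LR_n(z)=O_p(1)$.*

*(ii) If $\sigma=0$ and $\operatorname{Var}(w_t)>0$, then $LR_n(\hat z)/n$ and $LR_n(z)/n$ have the same positive probability limit.*

*In both cases, rule (3) is correct with probability tending to one whenever $c_n\to\infty$ and $c_n/n\to0$.*

**Remark 4.** The penalty $c_n$ need not depend on $p$, although $\ln p$ may grow like a small power of $n$. If $\Delta z_t$ is an autoregression of order $m$, the limit in (i) is the square of the univariate Dickey–Fuller $t$-ratio with an intercept. Neither the search nor the number of retained regressors affects it.

## 4. Implementation

***Enlarging the pool.*** The irrelevant regressors need not be economic data. Appending independent simulated Gaussian random walks preserves Assumption A and the conditions on $\Omega^{-1}$ and $\beta$. The requirement $p\ge n^{2/3}$ can therefore always be met. Proposition 1 then applies even to a bivariate Gaussian spurious regression.

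***Capping without refitting.*** The cap must be imposed after estimation. Refitting a small selected model removes the regressors that absorbed the trend in the error, and it restores the classical inconsistency even if selection is perfect. A cap of order $\ln p$, as GP suggest, satisfies Proposition 4 when it is at least $s$ and $(\ln p)^{18}=o(n)$.

***Finite samples.*** We report no new simulations. Table 2 of GP, which uses an adaptive lasso, points in the direction of our results. In their spurious design C0 with $n=1000$, relevant and irrelevant regressors are selected with frequencies $0.512$ and $0.485$ when $p=10$. The frequencies are $0.271$ and $0.070$ when $p=100$.

## 5. Summary and Conclusions

The coordinatewise inconsistency of spurious regression depends on having few stochastic trends among the regressors. In sparse Gaussian systems satisfying our conditions, the lasso in levels is nearly minimax over the whole range from cointegration to spurious regression. Its capped residuals can replace the true errors in deciding between these two cases.

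We have not optimised the logarithmic factors. The nearly optimal rate is proved only for Gaussian systems with invertible $\Omega$. Data-dependent penalties and weights, and errors with an autoregressive root approaching one, are not treated.

## APPENDIX: PROOFS

**Notation.** Put $L=\ln p$. The positive constants $c,C$ depend only on $c_0$ and may change between lines. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Lambda_j'$ is row $j$ of $\Lambda$.

Fitting the intercept amounts to demeaning. We write demeaned series in the orthonormal basis proportional to $\cos(\pi l(t-1/2)/n)$, $l=1,\dots,n-1$. These are right singular vectors of the difference operator. A demeaned series therefore equals $K^{1/2}$ times a fixed orthogonal transformation of its differences, where
$$K=\operatorname{diag}(\mu_l),\qquad \frac{n^2}{\pi^2l^2}\le\mu_l=\frac1{4\sin^2(\pi l/2n)}\le\frac{n^2}{4l^2}. \tag{5}$$

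Call a centred Gaussian matrix *regular* if the covariance matrix of its stacked entries lies between $c_0I$ and $I/c_0$. Regularity is preserved by transposition, by deleting rows, and by right multiplication by a matrix with orthonormal columns. The demeaned trends form the matrix $\Xi=K^{1/2}H$, where $H$ is regular of size $(n-1)\times(1+N)$. The demeaned vector $w$ has covariance at most $I/c_0$.

Let $X^\circ$ have columns $\Xi(0,\Lambda_j')'$. For $h\in\mathbb R^p$ define
$$u(h)=\begin{pmatrix}\sigma\\-\Lambda'h\end{pmatrix},\qquad Q^\circ(h)=\|\Xi u(h)+w\|^2+\lambda\|\beta+h\|_1,\qquad D(h)=\|\Xi u(h)\|^2+\frac\lambda2\|h\|_1 .$$
When $\delta_n=0$, $\hat\beta-\beta$ minimises $Q^\circ$.

Let $\mathcal A$ consist of the coordinate vectors of $\mathbb R^{1+N}$ and the vectors $(0,\Lambda_j')'$. It has at most $2p+1$ elements, each of length at most one. It defines the norm
$$|u|_{\mathcal A}=\min\Big\{\sum_{\alpha\in\mathcal A}|b_\alpha|:\ u=\sum_{\alpha\in\mathcal A}b_\alpha\alpha\Big\}.$$

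**Gaussian inequalities.** We use four known results. In them, $G$, $g$ and $\gamma$ have independent standard normal entries.

**(G1)** Increasing the covariance matrix of a centred Gaussian vector makes any seminorm of that vector stochastically larger (Anderson (1955)).

**(G2)** If $G$ has $d$ columns and $M$ is fixed, then $\|MG\|\le\|M\|_F+(\sqrt d+x)\|M\|$ with probability at least $1-e^{-x^2/2}$ (Gordon (1985) and Gaussian concentration). By (G1), this holds up to a constant factor for centred Gaussian matrices with covariance at most $CI$.

**(G3)** $|g'Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt x+\|M\|x)$ with probability at least $1-2e^{-x}$ (Rudelson and Vershynin (2013)).

**(G4)** For compact sets $\mathcal U,\mathcal V$ and continuous $\psi$, put
$$\Phi=\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{v'Gu+\psi(u,v)\},\qquad \varphi=\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{\|u\|g'v+\|v\|\gamma'u+\psi(u,v)\}.$$
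Then $P(\Phi<x)\le2P(\varphi\le x)$. If both sets are convex and $\psi=0$, then also $P(\Phi>x)\le2P(\varphi\ge x)$ (Thrampoulidis, Oymak and Hassibi (2015), building on Gordon (1985)).

**Preliminary Lemmas.** Lemma A1 adapts an inequality of Raskutti, Wainwright and Yu (2010) to dependent rows. Applying such a bound to the lowest frequencies of integrated data follows Mei and Shi (2024). Lemma A2 is related to the quotient property used by Wojtaszczyk (2010). The central argument is in Lemmas A4 and A5. It is in the spirit of the leave-one-out analysis of El Karoui et al. (2013), but the direction left out combines a regressor with the error's own trend.

**Lemma A1.** *Let $H_1$ be a regular $m\times d$ matrix. Let $|\cdot|$ be a norm on $\mathbb R^d$ with dual $|\cdot|_*$, and put $\pi_b=P(|\gamma|_*\ge b)$ for $b>0$. With probability at least $1-4\pi_b-2e^{-m/8}$,*
$$\|H_1u\|\ge\tfrac12\sqrt{c_0m}\,\|u\|-2c_0^{-1/2}b\,|u|\quad\text{for all }u .$$

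*Proof.* In law, $H_1=\sqrt{c_0}\,G+H_*$ with independent Gaussian terms, where $H_*$ has covariance at most $I/c_0$. Condition on $H_*$ and apply (G4) on the unit spheres to $v'H_1u+2c_0^{-1/2}b|u|$. At $v=g/\|g\|$ the auxiliary objective is
$$\sqrt{c_0}\|g\|+\sqrt{c_0}\,\gamma'u+(H_*'g/\|g\|)'u+2c_0^{-1/2}b|u| .$$
Given $g$, the vector $H_*'g/\|g\|$ has covariance at most $I/c_0$. By (G1), the last three terms have a nonnegative sum for all $u$, except with probability $2\pi_b$. Finally, $P(\|g\|\le\sqrt m/2)\le e^{-m/8}$. ∎

The next lemma says that a vector nearly orthogonal to many trends has little low-frequency content.

**Lemma A2.** *Let $B$ be a fixed $(1+N)\times d$ matrix with orthonormal columns, where $d\le n$. With probability at least $1-Ce^{-cd}$,*
$$\|K^{1/2}r\|\le C\big(d^{-1/2}\|B'\Xi'r\|+(n/d)\|r\|\big)\quad\text{for all }r .$$

*Proof.* We may assume that $d$ is large. Split the frequencies after $\ell=\lfloor c_0^2d/256\rfloor$. Write $r_i$, $K_i$ and $H_i$, $i=1,2$, for the corresponding blocks of $r$, $K$ and $HB$. Then
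$$B'\Xi'r=H_1'K_1^{1/2}r_1+H_2'K_2^{1/2}r_2 .$$
Lemma A1, applied to $H_1'$ with the Euclidean norm and $b=2\sqrt\ell$, gives $\|H_1'v\|\ge c\sqrt d\|v\|$ for all $v$. By (G2) and (5), $\|K_2^{1/2}H_2\|\le Cn/\sqrt d$. Together these bound $\|K_1^{1/2}r_1\|$ as claimed. Also $\|K_2^{1/2}r_2\|\le Cn\|r\|/d$ by (5). ∎

**Lemma A3.** *(i) Let $g_1,g_2\in\mathbb R^{n-1}$ be centred and jointly Gaussian, each with covariance at most $I$. For $0\le k<n$ put $T=\sum_{l>k}\mu_l^{1/2}g_{1l}g_{2l}$. Then $|ET|\le Cn\ln n$ and, with probability at least $1-2e^{-x}$,*
$$|T-ET|\le Cn\big\{\sqrt{x/(k+1)}+x/(k+1)\big\}.$$

*(ii) Let $g_1$ be centred and jointly Gaussian with $H$, with covariance at most $I$. Let $L\le k<n$. With probability at least $1-Cp^{-2}$, for all $u$,*
$$|g_1'\Xi u|\le C\big(\sqrt k\,\|\Xi u\|+n\sqrt{L/k}\,|u|_{\mathcal A}+n\ln n\,\|u\|\big).$$

*Proof.* (i) The mean is at most $\sum_l\mu_l^{1/2}$ in absolute value. Write $g_i=M_ig$ with $\|M_i\|\le1$. Then $T$ is a quadratic form in $g$. By (5), its Frobenius norm is at most $Cn/\sqrt{k+1}$ and its operator norm is at most $Cn/(k+1)$. Apply (G3).

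(ii) The first $k$ entries of $g_1$ have norm at most $3\sqrt k$, except with probability $p^{-2}$. They contribute at most $3\sqrt k\|\Xi u\|$. The contribution $T(u)$ of the other frequencies is linear in $u$, and $|ET(u)|\le Cn\ln n\|u\|$. Apply (i) with $x=3L$ to each $T(\alpha)$, $\alpha\in\mathcal A$. A union bound and linearity give $|T(u)-ET(u)|\le Cn\sqrt{L/k}\,|u|_{\mathcal A}$ for all $u$. ∎

In the next two lemmas, $\tau\in(0,1]$, and $\varsigma$ is any number with $c_0\le\varsigma/(\sigma+\tau)\le1/c_0$.

**Lemma A4.** *Fix $j$ and put $a=(\tau\sigma,\sigma^2\Lambda_j')'$. Then $\Xi a=e+\nu$, where $(e,\nu,H,w)$ is centred Gaussian and*
$$\operatorname{Cov}(e)\preceq C\varsigma^2I,\qquad\operatorname{Cov}(e)\preceq C\varsigma^4K,\qquad\operatorname{Cov}(\nu)\preceq C\varsigma^4K .$$
*Moreover, $\nu$ is independent of the family $\{\Xi u(h)+w:(\Omega h)_j=\tau\}$.*

*Proof.* Put $u_*=(\sigma,-\tau\Lambda_j'/\Omega_{jj})'$. Let the columns of $B$ be an orthonormal basis of $\{(0,v')':\Lambda_j'v=0\}$. The vectors $a$, $u_*$ and the columns of $B$ are mutually orthogonal. Also $\|u_*\|\ge c\varsigma$ and $\|a\|\le C\varsigma^2$.

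If $(\Omega h)_j=\tau$, then $u(h)-u_*$ lies in the range of $B$. The family in the statement is therefore a function of the stationary process
$$\bar\eta_t=\begin{pmatrix}B'\eta_t\\(u_*'\eta_t+\Delta w_t)/\|u_*\|\end{pmatrix}.$$

Project $a'\eta_t$ on all leads and lags of $\bar\eta_t$. The term $\Delta w_t/\|u_*\|$ has spectral density at most $C\omega^2/\varsigma^2$. For $|\omega|\le c\varsigma$, the spectral density of $\bar\eta_t$ is consequently at least $(c_0/4)I$. By the orthogonality above and the bound on $f(\omega)-I$, the cross-spectral density of $a'\eta_t$ and $\bar\eta_t$ has norm at most $C\|a\||\omega|/\varsigma$.

At these frequencies the projection thus has spectral density at most $C\|a\|^2\omega^2/\varsigma^2$. At every frequency its density is at most $a'f(\omega)a\le C\|a\|^2$. Its density is hence bounded everywhere by $C\min(\varsigma^4,\varsigma^2\omega^2)$.

Dividing its transfer function by $1-e^{-i\omega}$ shows that the projection equals $\Delta e_t$, where $e_t$ is stationary Gaussian with spectral density at most $C\varsigma^2$. The projection error is independent of $\bar\eta$ and has spectral density at most $C\varsigma^4$. Let $e$ be the demeaned $e_t$, and let $\nu$ be the demeaned partial sums of the projection error. ∎

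**Lemma A5.** *There is a constant $A$, depending only on $c_0$, with the following property. Let $\lambda\ge0$ and $\kappa=\min\{p,(\varsigma n^2/\lambda)^{2/3}\}$. Suppose that $\Omega_{JJ}\succeq c_0I$ for a set $J$ of size $q$, where $\kappa\le q\le n$. Suppose that $\tau\ge A\varepsilon$, where*
$$\varepsilon=\frac{\varsigma L^{3/2}}{\sqrt\kappa}+\frac{\kappa L\ln(np)}n+\frac{\kappa L^{3/2}}{q\sqrt n},$$
*and that one of the following holds:*

*(S1) $\lambda\kappa L\|\beta\|_1\le\varsigma^2n^2/A$.*

*(S2) $\Omega\succeq c_0I$, $\beta$ has at most $s$ nonzero entries, and $\kappa\ge A^2sL^2$.*

*Then, with probability at least $1-C/p$:*

*(i) Every $h$ with $\|u(h)\|\ge c_0\varsigma/2$ has $D(h)\ge c\varsigma^2n^2/(\kappa L)$. If $\kappa=p$, then $\|u(h)\|\le C\sqrt{pL}\,\|\Xi u(h)\|/n$ for all $h$.*

*(ii) For every $h$ with $\|\Omega h\|_\infty\ge2\tau$ there is an $h_*$ with $D(h_*)>0$ and*
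$$Q^\circ(h)\ge Q^\circ(h_*)+c(\tau/\varsigma)^2D(h_*).$$

*Proof.* The constants $c,C$ below do not depend on $A$, which is chosen last. The condition $\tau\ge A\varepsilon$ implies $\kappa\ge c_0^2A^2L^3$ and $\kappa L\le n/A$.

*Step 1: the size of $D$.* For $16L\le k<n$, apply Lemma A1 to the first $k$ rows of $H$, with the norm $|\cdot|_{\mathcal A}$ and $b=\sqrt{6L}$. By (5), with probability at least $1-Cp^{-2}$,
$$\|u\|\le C_1\big(\sqrt k\,\|\Xi u\|/n+\sqrt{L/k}\,|u|_{\mathcal A}\big)\quad\text{for all }u, \tag{6}$$
where $C_1\ge2$ depends only on $c_0$. Take $k=\lceil8C_1^2\kappa L\rceil$, which is less than $n$ for large $A$. For a given $h$, write $u=u(h)$, $D=D(h)$ and $R=kD/(\varsigma^2n^2)$.

If $\kappa=p$, we use $|u|_{\mathcal A}\le\sqrt{2p}\|u\|$. If $\kappa<p$, then $\lambda=\varsigma n^2\kappa^{-3/2}$, and we use $|u|_{\mathcal A}\le\sigma+\|h\|_1\le\|u\|+2D/\lambda$. In both cases
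$$\sqrt{L/k}\,|u|_{\mathcal A}\le\|u\|/(2C_1)+2\varsigma R\,1\{\kappa<p\}.$$
Together with (6), this gives
$$\|u\|+\sqrt{L/k}\,|u|_{\mathcal A}\le C\big(\sqrt k\|\Xi u\|/n+\varsigma R\,1\{\kappa<p\}\big)\le C\varsigma(\sqrt R+R).$$
If $\|u\|\ge c_0\varsigma/2$, it follows that $R\ge c$. This proves (i). For such $h$ we also obtain
$$\varsigma^2\le C\varsigma^2R=CkD/n^2,\qquad \|u\|+\sqrt{L/k}\,|u|_{\mathcal A}+\sqrt k\|\Xi u\|/n\le C\varsigma R. \tag{7}$$

*Step 2: an identity for the slope.* Fix $j$. Let $h_*$ minimise $Q^\circ$ subject to $(\Omega h)_j=\tau$. From now on $u$, $D$ and $R$ are evaluated at $h_*$. Since $\Omega_{jj}\le1$, we have $\|u\|^2\ge\sigma^2+\tau^2$, so (7) applies.

The residual $r=\Xi u+w$ is unique, by strict convexity of the squared norm. It is thus determined by the family in Lemma A4, and is independent of $\nu$.

There are a multiplier $\vartheta$ and a subgradient $\zeta$ of $\|\cdot\|_1$ at $\beta+h_*$ such that
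$$-2X^{\circ\prime}r+\lambda\zeta=\vartheta\,\Omega_{\cdot j}. \tag{8}$$
By convexity,
$$Q^\circ(h)\ge Q^\circ(h_*)+\vartheta\{(\Omega h)_j-\tau\}\quad\text{for all }h. \tag{9}$$
Add $\sigma^2$ times coordinate $j$ of (8) to $\tau$ times its inner product with $h_*$. Since $\sigma^2X^\circ_{\cdot j}+\tau X^\circ h_*=\Xi a-\tau\Xi u$, the result is
$$\vartheta(\sigma^2\Omega_{jj}+\tau^2)=\tau\big\{2\|\Xi u\|^2+\lambda\zeta'h_*+2w'\Xi u\big\}+\lambda\sigma^2\zeta_j-2(e+\nu)'r. \tag{10}$$
We show that the first term dominates. Each probabilistic bound in Steps 3 and 4 fails with probability at most $Cp^{-2}$.

*Step 3: the leading term.* We have $\zeta_ih_{*i}=|h_{*i}|$ whenever $|h_{*i}|>|\beta_i|$. Hence
$$\lambda(\|h_*\|_1-\zeta'h_*)\le2\lambda\sum_i\min(|h_{*i}|,|\beta_i|).$$
Under (S1), the right side is at most $2\lambda\|\beta\|_1\le CD/A$. Under (S2), use (7) and $\lambda\le\varsigma n^2\kappa^{-3/2}$ to bound it by
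$$2\lambda\sqrt s\|h_*\|\le C\lambda\sqrt s\,\varsigma R\le CL\sqrt{s/\kappa}\,D\le CD/A .$$
Lemma A3(ii) and (7) give
$$|w'\Xi u|\le C\varsigma Rn\ln n=C\frac{k\ln n}{\varsigma n}D\le\frac{C\varepsilon D}{\varsigma}\le\frac{CD}A .$$
Since $2\|\Xi u\|^2+\lambda\|h_*\|_1=2D$, the expression in braces in (10) is at least $D$ for large $A$.

*Step 4: the remaining terms.* By (7),
$$\sqrt L\,\lambda\varsigma^2\le C\varsigma L^{3/2}\kappa^{-1/2}D\le C\varepsilon D. \tag{11}$$
In particular, $|\lambda\sigma^2\zeta_j|\le C\varepsilon D$.

Next, $e'r=e'\Xi u+e'w$. For the first term, use Lemma A3(ii) with $\operatorname{Cov}(e)\preceq C\varsigma^2I$. For the second, use Lemma A3(i) over all frequencies, with $x=2L$ and $\operatorname{Cov}(e)\preceq C\varsigma^4K$. With (7), these give
$$|e'r|\le C\varsigma^2Rn\ln n+C\varsigma^2n\ln(np)\le C\frac{k\ln(np)}nD\le C\varepsilon D .$$

It remains to bound $\nu'r$. By independence, $|\nu'r|\le C\varsigma^2\sqrt L\,\|K^{1/2}r\|$. Consider vectors $v\in\mathbb R^J$ with $v'\Omega_{Jj}=0$. For them, (8) gives
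$$|v'X_J^{\circ\prime}r|\le\tfrac\lambda2\|v\|_1\le C\lambda\sqrt q\,\Big\|\sum_{i\in J}v_i\Lambda_i\Big\| .$$
The corresponding vectors $(0,\sum_iv_i\Lambda_i')'$ form a deterministic space of dimension at least $q-1$. Let $B$ have $q-1$ orthonormal columns in this space. Then $\|B'\Xi'r\|\le C\lambda\sqrt q$, and Lemma A2 yields
$$\|K^{1/2}r\|\le C(\lambda+n\|r\|/q).$$
By (G2), $\|r\|\le\varsigma n\sqrt{R/k}+C\sqrt n$. Using (7), (11), $R\ge c$ and $q\ge\kappa$, we conclude that
$$|\nu'r|\le C\Big(\varepsilon+\frac{\varsigma\sqrt{Lk}}q+\frac{k\sqrt L}{q\sqrt n}\Big)D\le C\varepsilon D .$$

*Step 5: conclusion.* For large $A$, the right side of (10) is at least $\tau D-C\varepsilon D\ge\tau D/2$. Thus $\vartheta\ge c\tau D/\varsigma^2$. Now (9) proves (ii) for all $h$ with $(\Omega h)_j\ge2\tau$. Reversing the sign of regressor $j$ covers $(\Omega h)_j\le-2\tau$. A union bound over these $2p$ cases finishes the proof. ∎

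The last lemma computes the constants for least squares, by the scheme of Thrampoulidis, Oymak and Hassibi (2015).

**Lemma A6.** *Let $G$ be standard Gaussian of size $(n-1)\times(p+1)$, with $p\to\infty$ and $p/n\to0$. Let $\hat b$ minimise $\|K^{1/2}G(1,b')'\|^2$, and call the minimum $S$. Then $\|\hat b\|\to1$ and $4pS/n^2\to1$ in probability.*

*Proof.* For $\alpha\ge0$ and real $\theta$, define
$$\Psi(\alpha,\theta)=\max_{\|v\|\le1}\{\alpha g'K^{1/2}v-\theta\|K^{1/2}v\|\}.$$
This function is positively homogeneous, nondecreasing in $\alpha$ and nonincreasing in $\theta$. For $\theta\ge0$, the minimax theorem gives $\Psi(1,\theta)=\min_{\|d\|\le\theta}\|K^{1/2}(g-d)\|$. For any $m>0$, the vector $d_l=g_l\mu_l/(\mu_l+n^2/m^2)$ solves this problem at $\theta=\|d\|$.

If $m\to\infty$ and $m/n\to0$, then in probability
$$\frac{\|d\|^2}m\to\int_0^\infty\frac{dx}{(1+\pi^2x^2)^2}=\frac14,\qquad \frac m{n^2}\|K^{1/2}(g-d)\|^2\to\int_0^\infty\frac{\pi^2x^2\,dx}{(1+\pi^2x^2)^2}=\frac14 .$$
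Indeed, by (5), each quantity is $m^{-1}$ times a sum of the $g_l^2$ with weights at most $C/(1+l^2/m^2)$. The means converge by dominated convergence, and the variances are $O(1/m)$. Taking $m$ proportional to $p$ and using monotonicity, we get $\sqrt p\,\Psi(1,x\sqrt p)/n\to1/(4x)$ for each $x>0$.

Apply (G4) with $\psi=0$, $\mathcal V=\{K^{1/2}v:\|v\|\le1\}$ and $u=(1,b')'$. Split $\gamma$ into its first entry $\gamma_0$ and the remainder $\gamma_1$. Minimising over the direction of $b$ at $\|b\|=x$ gives the auxiliary value $\Psi(\sqrt{1+x^2},x\|\gamma_1\|-\gamma_0)$.

After multiplication by $\sqrt p/n$, this value converges to $(1+x^2)/(4x)$. Monotonicity of $\Psi$ makes the convergence uniform on $[1/4,2]$. It also bounds the scaled value below by $1-o_p(1)$ on $[0,1/4]$. The limit has its unique minimum, $1/2$, at $x=1$.

The two inequalities in (G4) now show that the minimum of $\sqrt p\,\|K^{1/2}Gu\|/n$ over $\|b\|\le2$ tends to $1/2$. The first inequality shows that the minimum stays bounded away from $1/2$ if $\|b\|$ is also kept a fixed distance from one. The minimiser over the ball therefore has norm tending to one. Being interior, it is the global minimiser by convexity. ∎

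**Proof of Proposition 1.** *Part (a).* Assumption B implies $\Omega\succeq c_0I$. For a large constant $A_1$, set
$$\tau=A_1\big(\sigma^{2/3}L^2n^{-1/3}+s^{3/2}L^6/n\big),\qquad\varsigma=\sigma+\tau,\qquad q=\lceil n^{2/3}\rceil .$$
Then $\tau\to0$ and $\ln(np)\le3L$. For large $n$, $\kappa=(\varsigma n^2/\lambda)^{2/3}<q\le\min(p,n)$, and $\kappa^{3/2}$ is within constant factors of $\varsigma n/L$. The last two terms of $\varepsilon$ are therefore at most $C\kappa L^2/n\le C\varsigma L\kappa^{-1/2}$. Hence
$$\varepsilon\le C\varsigma L^{3/2}\kappa^{-1/2}\le C(\sigma^{2/3}+\tau^{2/3})L^{11/6}n^{-1/3}\le C\tau(A_1^{-1}+A_1^{-1/3}).$$
Also $\kappa\ge c(\tau n/L)^{2/3}\ge cA_1^{2/3}sL^2$. For large $A_1$, Lemma A5 applies with (S2). No $h$ with $\|\Omega h\|_\infty\ge2\tau$ then minimises $Q^\circ$. The bound on $\Omega^{-1}$ gives $\|\hat\beta-\beta\|_\infty\le2\tau/c_0$.

*Part (b).* Take $\Lambda=I$ and let $\eta_t$ be standard white noise. Suppose two models have values of $\beta_1$ differing by $\theta$, and their Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, every estimator then errs by at least $\theta/2$, with probability at least $1/4$, under one of them. We construct two such pairs.

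For the first, let $\xi_t$ start at zero and let $w_t$ be independent standard white noise. Compare $\beta_1=0$ with $\beta_1=1/n$. Conditioning on $\xi$ bounds the divergence by $\sum_tEx_{1t}^2/(2n^2)\le1/2$.

For the second, let $\sigma>0$, $m=\lceil(n/\sigma^2)^{1/3}\rceil$ and $M_t=m^{-1}\sum_{i=0}^{m-1}x_{1,t-i}$. Compare the model $\beta_1=0$, $w_t=0$ with
$$\beta_1=1/m,\qquad w_t=(M_t-x_{1t})/m .$$
This $w_t$ is a moving average of $\Delta x_{1t}$ whose absolute coefficients sum to less than $1/2$, so Assumption A holds. In each model, choose $\xi_{0,0}$ so that $y_0=0$. Given the regressor process, the $\Delta y_t$ are independent with variance $\sigma^2$. Their means are $0$ in one model and $\Delta M_t/m$ in the other. Since $\operatorname{Var}(\Delta M_t)=1/m$, the divergence is at most $n/(2\sigma^2m^3)\le1/2$.

The larger of the two separations is at least $\max\{n^{-1},\sigma^{2/3}n^{-1/3}/2\}\ge(n^{-1}+\sigma^{2/3}n^{-1/3})/3$. ∎

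**Proof of Proposition 2.** All statements below hold with probability tending to one. Apply Lemma A5 with $\varsigma=1$, $q=\lceil\kappa\rceil$, $\tau=A_1\varepsilon_n$ and (S1). Its conditions hold for large $n$ if $A_1\ge2A$.

Every $h$ has $\|u(h)\|\ge c_0$, so $D(h)\ge cn^2/(\kappa L)$. Thus $\lambda\|\beta\|_1=o(D(h))$ uniformly in $h$, and $D/2\le Q^\circ\le3D$. Let $h^\circ$ minimise $Q^\circ$, with minimum $Q_*$. We obtain
$$Q_*\ge\frac{cn^2}{\kappa L},\qquad Q^\circ(h)\ge(1+c\tau^2)Q_*\ \text{ whenever }\|\Omega h\|_\infty\ge2\tau. \tag{12}$$

Let $Q(h)$ be the actual criterion at $\beta+h$, which is minimised at $\hat h=\hat\beta-\beta$. By the triangle inequality,
$$\big|\sqrt{Q(h)}-\sqrt{Q^\circ(h)}\big|\le n\delta_n(1+\|h\|_1). \tag{13}$$
We claim that
$$Q^\circ(\hat h)\le(1+C\delta_n\kappa\sqrt L)\,Q_* . \tag{14}$$
Since $\delta_n\kappa\sqrt L\le\varepsilon_n^2$, (12) and (14) prove the proposition once $A_1$ is large.

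*Case $\kappa=p$.* Here $\Omega\succeq c_0I$. Lemma A5(i) gives
$$1+\|h\|_1\le C\sqrt p\,\|u(h)\|\le Cp\sqrt{L\,Q^\circ(h)}/n .$$
So (13) is a uniform relative error of order $\delta_n\kappa\sqrt L$, and (14) follows.

*Case $\kappa<p$.* Here $\lambda=n^2\kappa^{-3/2}$. We first bound $Q_*$ from above. Put $r=\Xi u(h^\circ)$, and let $\Xi_0$ be the first column of $\Xi$. The optimality condition $2X^{\circ\prime}r=\lambda\zeta$ gives
$$\sigma\Xi_0'r=\|r\|^2+\tfrac\lambda2\zeta'h^\circ\ge D(h^\circ)-\lambda\|\beta\|_1\ge Q_*/4 .$$
The same condition and Lemma A2, applied to the span of $\{(0,\Lambda_i')':i\in J\}$, give $\|K^{1/2}r\|\le C(\lambda+n\|r\|/q)$. Splitting $\Xi_0$ after frequency $q$ and using (G2),
$$|\Xi_0'r|\le C\sqrt q\,\|K^{1/2}r\|+Cn\|r\|/\sqrt q\le Cn^2/\kappa+Cn\sqrt{Q_*/\kappa}.$$
Hence $Q_*\le Cn^2/\kappa$. Since $\|\beta\|_1=o(\sqrt\kappa)$, this implies $\|h^\circ\|_1\le C\sqrt\kappa$. By (13) and $\delta_n\kappa\to0$,
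$$\sqrt{Q(\hat h)}\le\sqrt{Q(h^\circ)}\le\sqrt{Q_*}+Cn\delta_n\sqrt\kappa\le Cn/\sqrt\kappa .$$
Therefore $\|\hat h\|_1\le C\sqrt\kappa$ as well. A second use of (13) gives $\sqrt{Q^\circ(\hat h)}\le\sqrt{Q_*}+Cn\delta_n\sqrt\kappa$. The lower bound on $Q_*$ in (12) now yields (14). ∎

**Proof of Proposition 3.** Here $N=p$ and $\Lambda$ is invertible. Let $Z=(z/\sigma,\ X\Lambda'^{-1})$, with $z$ demeaned. The minimiser of $\|Zu\|$ over $u=(1,b')'$ has $b=-\Lambda'(\hat\beta-\beta)/\sigma$. We compare $Z$ with a matrix of independent random walks.

Filtering $\eta_t$ by $f^{-1/2}$ produces standard white noise. Its demeaned partial sums form $W=K^{1/2}G$, with $G$ standard Gaussian. The transfer function $(f^{1/2}(\omega)-I)/(1-e^{-i\omega})$ is bounded, because $\|f^{1/2}-I\|\le\|f-I\|$. Hence
$$Z=W+F+E .$$
The matrix $F$ collects the stationary terms. It is jointly Gaussian with $G$ and has covariance at most $CI$. The matrix $E$ collects the remainders and satisfies $\|E\|\le Cn\delta_n\sqrt p$.

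Take $k=\lceil C_2p\rceil$ with $C_2$ large. With probability tending to one, the following bounds hold for all $u$.

- Lemma A1 with the Euclidean norm gives $\|u\|\le C\sqrt p\,\|Wu\|/n$.
- By (G2), $\|F\|\le C\sqrt n$, and the first $k$ rows of $F$ have norm at most $C\sqrt p$.
- Lemma A3(i), with $x$ a large multiple of $p$, gives $|\sum_{l>k}(Fu)_l(Wu)_l|\le Cn\ln n\,\|u\|^2$. Here we take a union bound over a $1/4$-net of the unit sphere with at most $9^{p+1}$ points.

Expanding the square, we find
$$\big|\|Zu\|^2-\|Wu\|^2\big|\le\chi\|Wu\|^2\quad\text{for all }u,\qquad\chi=Cp(n^{-1}\ln n+\delta_n)=o(p^{-1/2}). \tag{15}$$

Let $u_Z$ and $u_W$ be the two minimisers, and put $d=u_Z-u_W$. The normal equations give $d'Z'Zu_Z=d'W'Wu_W=0$. Therefore, by (15),
$$(1-\chi)\|Wd\|^2\le\|Zd\|^2=-d'(Z'Z-W'W)u_W\le\chi\|Wd\|\|Wu_W\| .$$
By Lemma A6, $\|Wu_W\|=O_p(n/\sqrt p)$. Thus $\|d\|=O_p(\chi)=o_p(p^{-1/2})$.

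Write $u_W=(1,\hat b')'$. The law of $\hat b$ is rotation invariant, and $\|\hat b\|\to1$. So $\sqrt p$ times its inner product with any deterministic unit vector is asymptotically standard normal. Taking this vector proportional to $\Lambda^{-1}v$ proves the first limit. The statement about $\|\Omega^{1/2}(\hat\beta-\beta)\|$ follows as well.

By (15) and Lemma A6, $\hat\sigma^2=\{\sigma^2n/(4p)\}(1+o_p(1))$. Let $W_x$ contain the last $p$ columns of $W$. By rotation invariance, the quadratic form of $(W_x'W_x)^{-1}$ in a unit vector has the law of a diagonal entry. That entry is the reciprocal of the residual sum of squares from regressing one column on the other $p-1$. Lemma A6 and (15) therefore give
$$v'(X'X)^{-1}v=(4p/n^2)\,v'\Omega^{-1}v\,(1+o_p(1)).$$
The squared standard error is thus $n^{-1}\sigma^2v'\Omega^{-1}v\,(1+o_p(1))$, which proves the second limit. ∎

**Proof of Proposition 4.** Put $\theta=\|\hat\beta-\beta\|_\infty$. Let $S$ be the support of $\beta$ and $\hat S$ the retained set. Since $\bar s\ge s$,
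$$\|\beta_{\hat S}\|_1\ge\|\hat\beta_{\hat S}\|_1-\bar s\theta\ge\|\hat\beta_S\|_1-\bar s\theta\ge\|\beta\|_1-2\bar s\theta .$$
Hence $\|\hat\beta^{cap}-\beta\|_1\le3\bar s\theta$. Gaussian tail bounds give $\max_{j,t}|x_{jt}-\bar x_j|=O_p(\sqrt{nL})$ and $\max_{j,t}|\Delta x_{jt}|=O_p(\sqrt L)$. Adding a constant to a series does not change $LR_n$, so we may take $z_t$ demeaned. Then
$$\max_t|\hat z_t-z_t|=O_p(\bar s\theta\sqrt{nL}),\qquad\max_t|\Delta\hat z_t-\Delta z_t|=O_p(\bar s\theta\sqrt L). \tag{16}$$

*Part (i).* By (4) and the growth condition, the two quantities in (16) are $o_p(\sqrt n)$ and $o_p(1)$. We have $LR_n=-n\ln(1-\varrho^2)$, where $\varrho$ is the sample partial correlation of the difference and the lagged level. Up to $o_p(1)$, $n\varrho^2$ is a continuous function of the following moments, for $0\le i,i'\le m$:
$$\frac{\sum z_{t-1}^2}{n^2},\quad\frac{\sum z_{t-1}}{n^{3/2}},\quad\frac{\sum\Delta z_{t-i}}{\sqrt n},\quad\frac{\sum\Delta z_{t-i}\Delta z_{t-i'}}n,\quad\frac{\sum z_{t-1}\Delta z_{t-i}}n .$$
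The third telescopes. The last reduces to endpoint terms and moments of the fourth kind, because $2z_{t-1}\Delta z_t=\Delta(z_t^2)-(\Delta z_t)^2$. Replacing $z$ by $\hat z$ therefore changes each moment by $o_p(1)$.

The Gaussian process $\Delta z_t$ has a bounded spectral density that tends to $\sigma^2>0$ at frequency zero. It is ergodic, its autocovariance matrices are nonsingular, and its scaled partial sums converge to Brownian motion. The moments thus converge jointly in law to a limit at which the function is almost surely continuous. This proves (i).

*Part (ii).* With $\sigma=0$, (4) and (16) give
$$\max_t|\hat z_t-z_t|=O_p\big((\bar s^{\,5}L^{13}/n)^{1/2}\big)=o_p(1).$$
The sample autocovariances of both series then converge to those of $w_t$, whose autocovariance matrices are nonsingular. The limiting coefficient on the lagged level is $-(1-\sum_ia_i)$, where the $a_i$ are the linear prediction coefficients of $w_t$ of order $m+1$. This is nonzero, since a Yule–Walker polynomial has no root on the unit circle. Both variance ratios $\bar\sigma_0^2/\bar\sigma_1^2$ consequently tend to the same constant greater than one. This proves (ii), and the statement about rule (3) follows. ∎
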